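# One Degenerate Saddle Can Restore the Curse of Dimensionality: Optimal Sample Complexity under the Kurdyka-Łojasiewicz Condition without Spurious Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu et al. (2023) showed that a smooth function can be minimized from noisy values at a rate whose exponent stays bounded as the dimension grows, under a Kurdyka-Łojasiewicz (KL) inequality that excludes saddle points. We prove that this fails if the inequality holds relative to finitely many critical values, even when every local minimum is global. For Lipschitz gradients, KL exponent $\alpha\in(\frac12,1)$, Gaussian noise and any fixed dimension $d$, one saddle can force
$$\Omega\Big(\epsilon^{-2-\frac{d(d+3)(\alpha-1/2)}{d+5-2\alpha}}\Big)$$
samples for accuracy $\epsilon$. An algorithm that knows a bound on the number of critical values, but not the values themselves, matches this up to a constant factor. We also determine the optimal rate for every integer smoothness order $s\ge2$ when $\alpha>1-1/s$, with noise in every dimension and without noise when $d\ge2$.

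## 1 Introduction

In optimization with bandit feedback, a learner minimizes an unknown function by observing noisy values at points of its choice. Smoothness alone does little for this task. With $s$ bounded derivatives on a cube in $\mathbb R^d$, accuracy $\epsilon$ costs about $\epsilon^{-2-d/s}$ samples (Wang et al., 2019). It is therefore important to know which non-convex structures keep $d$ out of the exponent.

Yu et al. (2023) identified one such structure. They assume second-order smoothness and $\|\nabla f\|\ge C_1(f-f^*)^\alpha$ on the initial sublevel set. They prove that $\widetilde O(\epsilon^{-(6\alpha-1)})$ samples suffice in every dimension, and that the optimal exponent is $2+\frac{d(d+3)(\alpha-1/2)}{d+5}$ for $d\le5$.

Their inequality is stronger than the one supplied by the theorems of Łojasiewicz (1963) and Kurdyka (1998). For an analytic function on a compact set, the gradient is bounded below by a power of the distance from $f(x)$ to the nearest *critical value*, which need not be $f^*$. Spurious local minima must be excluded if we hope to optimize globally, but saddles occur in models usually considered benign. Deep linear networks, for example, have no spurious local minima and do have degenerate saddles (Kawaguchi, 2016). This raises the following question: *How much of the benefit of the KL condition survives if saddles are allowed, but every local minimum is global?*

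We answer it with matching bounds in every fixed dimension. For Lipschitz gradients and $\alpha\in(\frac12,1)$, the optimal exponent becomes
$$2+\frac{d(d+3)(\alpha-\frac12)}{d+5-2\alpha}.$$
It exceeds the saddle-free exponent in every dimension and grows linearly in $d$. The hard functions have only two critical points, a saddle and a nondegenerate minimum. With smoothness of order $s$, the exponent is unbounded in $d$ exactly when $\alpha>1-1/s$. In that range it remains unbounded even if the learner receives exact values and derivatives up to order $s-1$.

The lower bound hides the only way down from the saddle in a cusp. The upper bound must deal with critical values that are unknown, which prevents the learner from applying the usual desingularizing change of variables. We find a trapping invariant that holds simultaneously for all candidate critical values below the best value observed so far.

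**Related works on KL functions and trapping.** Masiha et al. (2026) prove sharp dimension-free first-order bounds under the saddle-free inequality. Ou and Wang (2026) treat the case $\alpha=\frac12$ with stochastic gradients, including fixed dimension. Searching the faces of shrinking boxes goes back to work on stationary points (Vavasis, 1993; Bubeck and Mikulincer, 2020; Hollender and Zampetakis, 2025). Zhou et al. (2026) combine it with higher-order reconstruction, and Ou et al. (2026) give recent fixed-dimensional bounds. In the stationary-point problem a saddle is an acceptable output, whereas we must get past it.

The closest work is Yu et al. (2023). We take from it the division into face searches and a final grid search, the notion of a dominant point, and the plan of hiding a well at the end of a random valley.

**Related works on saddle points.** Strict saddles can be escaped efficiently when the Hessian is Lipschitz (Jin et al., 2017). Degenerate saddles lead to NP-hard problems when the dimension is part of the input (Murty and Kabadi, 1987; Anandkumar and Ge, 2016). Huang et al. (2021) hide a direction in a homogeneous polynomial to obtain bandit lower bounds of the form $\mathrm{poly}(d)\,\epsilon^{-2}$ for fixed degree. The difficulty of leaving a flat critical point is thus well known. To our knowledge, its effect on the optimal exponent of $\epsilon$ under a KL condition had not been determined.

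## 2 Optimal Bandit Optimization with Saddle Points

An algorithm adaptively queries $T$ points in $\mathbb R^d$ and outputs a point $\hat x$. A query at $x$ returns $f(x)$ plus noise that, given the past, is centered and sub-Gaussian with parameter one. The error is $f(\hat x)-f^*$, where $f^*=\inf f$.

Fix integers $s\ge2$ and $m\ge1$, and let $\mathcal X=\{x:f(x)\le f(0)\}$. The class $\mathcal F_m$ consists of the functions with $f(0)-f^*\le1$ that satisfy the following conditions.

**(B1) (KL inequality.)** There is a set $\Lambda\subset\mathbb R$ with $1\le|\Lambda|\le m$ such that $\|\nabla f(x)\|\ge C_1\operatorname{dist}(f(x),\Lambda)^\alpha$ for all $x\in\mathcal X$.

**(B2) (Smoothness.)** The function $f$ is $C^{s-1}$. For all $x,h$, its Taylor polynomial of degree $s-1$ at $x$ approximates $f(x+h)$ within $C_2\|h\|^s$.

**(B3) (No spurious minima.)** Every local minimizer in $\mathcal X$ is a global minimizer.

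The algorithm knows $d,s,m,\alpha,C_1,C_2$, but not $\Lambda$. For $s=2$, condition (B2) is the two-sided form of the smoothness condition of Yu et al. (2023), and $\mathcal F_1$ is contained in their class.

Define
$$K=K(\epsilon)=\frac{\epsilon^{1-\alpha}/C_1}{(\epsilon/C_2)^{1/s}},\qquad 
\theta_\nu=\frac{d\,(d-1+\nu s)}{d-1+\nu s+s(1-\alpha)}\quad(\nu=0,2).$$
Up to constants, the numerator of $K$ bounds the distance from an $\epsilon$-optimal point to a minimizer, and the denominator is the smallest radius of a well of depth $\epsilon$.

In the three theorems below, $\alpha\in(1-1/s,1)$, $m\ge2$ and $\delta\in(0,\frac13]$. The accuracy $\epsilon$ is below a threshold depending on the parameters of the class. Implied constants depend only on $d,s,\alpha,m$.

**Theorem 1.** *For every $d\ge1$, there is an algorithm that uses $O(\epsilon^{-2}K^{\theta_2}\log\frac1\delta)$ samples and has error at most $\epsilon$ with probability at least $1-\delta$ on every $f\in\mathcal F_m$. Expected error $\epsilon$ is achievable with $O(\epsilon^{-2}K^{\theta_2})$ samples.*

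**Theorem 2.** *For every $d\ge1$ and independent standard Gaussian noise, these two guarantees require $\Omega(\epsilon^{-2}K^{\theta_2}\log\frac1\delta)$ and $\Omega(\epsilon^{-2}K^{\theta_2})$ samples, respectively. This holds even for functions in $\mathcal F_2$ whose only critical points are a nondegenerate minimum and one saddle at a known location.*

**Theorem 3.** *Let $d\ge2$ and suppose there is no noise. A deterministic algorithm achieves error $\epsilon$ on $\mathcal F_m$ with $O(K^{\theta_0})$ function values. Every randomized algorithm that succeeds with probability $\frac23$ needs $\Omega(K^{\theta_0})$ queries, even if each query also returns all derivatives of order at most $s-1$.*

The upper bounds are proved in Section 3 and the lower bounds in Section 4.

**Remark 2.1.** For $s=2$, we have $K=\sqrt{C_2}\,C_1^{-1}\epsilon^{1/2-\alpha}$ and
$$\theta_2=\frac{d(d+3)}{d+5-2\alpha},\qquad\theta_0=\frac{d(d-1)}{d+1-2\alpha}.$$
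In the saddle-free upper bounds of Yu et al. (2023), the power of $K$ is $\frac{d(d+3)}{d+5}$ for $d\le5$, is $5$ for $d=6$, and is $6$ for $d\ge7$. Each is strictly smaller than $\theta_2$.

**Remark 2.2.** Exhaustive search near the current point costs $O(\epsilon^{-2}K^d\log\frac1\delta)$ (Section 3.1). Since $d-1<\theta_2<d$, the optimal algorithm saves less than one dimension. If instead $\alpha\le1-1/s$, exhaustive search costs $O(\epsilon^{-2}\log\frac1\delta)$, with a constant that also depends on $C_1,C_2$. The threshold $1-1/s$ is therefore sharp.

**Remark 2.3.** These are minimax statements. The hard functions depend on $\epsilon$, and their saddle lies $\Theta(\epsilon)$ above the minimum. We do not optimize the dependence of the constants on $d$ or $m$.

## 3 Proofs of the Upper Bounds

Put $p=1/(1-\alpha)$ and $q=p/s$, so that $\alpha>1-1/s$ means $q>1$. Let $\nu=2$ in the noisy model and $\nu=0$ in the exact model, and set
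$$n=d-1+\nu s,\qquad E=qn,\qquad\text{so that}\quad\theta_\nu=\frac{dE}{E+1}.$$
When $\nu=0$, all confidence factors below are omitted and all procedures are deterministic.

### 3.1 A Warm-up: Exhaustive Search

Our algorithms run in phases $g=1,\frac12,\frac14,\dots$, for as long as $g>\epsilon$. Phase $g$ receives $x_0\in\mathcal X$ with $f(x_0)-f^*\le g$. It must return a point of no larger value and with error at most $g/2$. We allow it failure probability $\delta_g=\delta\epsilon/(2g)$, and these probabilities sum to at most $\delta$.

Within a phase, measure values in units of $g$ and lengths in units of $2p\,g^{1-\alpha}/C_1$. Then
$$f(x_0)-f^*\le1,\qquad\|\nabla f\|\ge2p\operatorname{dist}(f,\Lambda)^\alpha\ \text{ on }\mathcal X.\tag{1}$$
The noise has scale $1/g$, and (B2) holds with constant $(2pK_g)^s$, where $K_g=\max\{K(g),1\}$. We use two tools, stated in these units and proved in Appendices A and B.

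**Proposition 1.** *Let $Q$ be an axis-parallel box of dimension $k\in\{0,\dots,d\}$ with sides at most $L$, and let $0<\eta\le1$. There is a procedure $\mathrm{Search}(Q,\eta)$ that returns $y\in Q$ and a value $v$ satisfying*
$$f(y)<v\le\min_Qf+\eta$$
*with probability at least $1-\delta'$. It uses $O\big((1+K_gL\eta^{-1/s})^k(g\eta)^{-\nu}\log\frac2{\delta'}\big)$ queries.*

**Proposition 2.** *Let $Q$ be a closed cube, and let $x\in\mathcal X\cap Q$ have distance at least $r>0$ from $\partial Q$. If $f>f(x)-\left(\frac r{2m}\right)^p$ on $\partial Q$, then $Q$ contains a global minimizer.*

Both hold for all $\alpha\in(0,1)$. By (1) and Proposition 2, the cube of half-side $3m$ about $x_0$ contains a global minimizer. The gradient vanishes there, so $f^*\in\Lambda$.

To complete a phase, call Search with precision $\frac14$ on $\{x_0\}$ and on this cube, obtaining values $a$ and $v$. Move to the new point if $v\le a-\frac14$, and otherwise stay. In both cases the value does not increase and the error is at most $\frac12$. The cost is $O(g^{-\nu}K_g^d\log\frac1{\delta_g})$. Summing over phases proves Remark 2.2, since $K_g$ is bounded when $q\le1$.

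From now on, $q>1$.

### 3.2 Dominant Points for an Unknown Critical Value

We improve on exhaustive search by shrinking the cube first. Let $a$ be a tight upper estimate of $f(x_0)$. For $b\in\mathbb R$, define
$$G_b(u)=(u-b)_+^{1/p}-(a-u)_+^{1/p},\qquad D_b(x,y)=G_b(f(x))-G_b(f(y)).$$
Each $G_b$ is nondecreasing, and
$$|G_b(u)-G_b(u')|\le2|u-u'|^{1/p}.\tag{2}$$
If $b$ were the largest element of $\Lambda$ not exceeding $a$, then $G_b\circ f$ would have slope at least $2$ at points of $\mathcal X$ between the levels $b$ and $a$. We do not know this element, so we require dominance for a half-line of candidates at once.

**Definition 1.** A point $x\in B$ is *$(\lambda,\bar b)$-dominant* in $B$ if $D_b(x,y)<\lambda\|x-y\|$ for all $y\in\partial B$ and all $b\le\bar b$.

Let $h_j=2^{1-j}$, and let $J\ge1$ be the first index with $h_J\le K_g^{-1/(E+1)}$. For $0\le j<J$, set
$$\omega_j=\frac{h_j}{40(J-j)^2},\qquad\eta_j=\omega_j^p,\qquad\lambda_0=\tfrac12,\qquad\lambda_{j+1}=\lambda_j+\frac{10\,\omega_j}{h_j}.$$
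Also set $\eta=\left(\frac{h_J}{45m}\right)^p$. Then $\lambda_J\le\frac12+\frac{\pi^2}{24}<1$. Since $2^i/i^2\ge\frac89$ for integers $i\ge1$, we also have $\eta\le\eta_j$.

> **Algorithm 1: Pass$(x_0)$**
>
> 1. Let $a$ be the value returned by $\mathrm{Search}(\{x_0\},\eta)$. Set $B_0=x_0+[-6,6]^d$.
> 2. For $j=0,\dots,J-1$:
>    - Divide $B_j$ into cubic cells of side $h_j$. Let $S_j$ be the union of their boundaries.
>    - Divide $S_j$ into $O((J-j)^{2(d-1)})$ boxes of dimension $d-1$ and diameter at most $\omega_j$, called patches.
>    - Call Search with precision $\eta_j$ on each patch and on $\{x_j\}$.
>    - Let $b_j$ be $\eta$ plus the smallest value returned so far in this pass.
>    - Give each pair $(y,v)$ from this step the score $G_{b_j}(v)+\lambda_j\|y-x_j\|$. If the smallest patch score is at least $4\omega_j$ below the score of $x_j$, let $x_{j+1}$ be the corresponding point. Otherwise let $x_{j+1}=x_j$.
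>    - Take a cell containing $x_{j+1}$, enlarge it threefold about its center, and intersect with $B_j$ to obtain $B_{j+1}$.
> 3. Let $Q=x_J+[-7h_J,7h_J]^d$. Call Search on each face of $Q$ with precision $\eta$, and on $Q$ with precision $\frac14$.
> 4. Among all pairs returned in this pass, take $(y,v)$ with smallest $v$. Output $y$ if $v\le a-\eta$, and otherwise output $x_0$.

By induction, the sides of $B_j$ are multiples of $h_j$ and are at most $6h_j$, so the subdivisions are well defined. In the next two propositions we assume that all calls to Search succeed.

**Proposition 3.** *For $0\le j\le J$, we have $f(x_j)\le f(x_0)$, and $x_j$ is $(\lambda_j,b_{j-1})$-dominant in $B_j$, where $b_{-1}=\infty$.*

*Proof.* For $j=0$ and $y\in\partial B_0$, (1) and (2) give $D_b(x_0,y)\le2<\lambda_0\|x_0-y\|$. Assume the statement for some $j<J$.

*Changing the candidate level.* We first show that
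$$D_b(x,y)\le D_{b_j}(x,y)+2\omega_j\qquad\text{if }y\in S_j,\ f(x)>f(y),\ b\le b_j.\tag{3}$$
Let $\ell=b_j-2\eta_j$. The search on a patch containing $y$ gives $f(y)\ge b_j-\eta-\eta_j\ge\ell$. For $b\in[\ell,b_j]$ we have $0\le G_b-G_{b_j}\le(2\eta_j)^{1/p}\le2\omega_j$, which proves (3) in this range. For $b<\ell$, concavity of $u\mapsto u^{1/p}$ gives $D_b(x,y)\le D_\ell(x,y)$, so (3) holds there too.

*The new point.* Let $W(y)=G_{b_j}(f(y))+\lambda_j\|y-x_j\|$. The score of a patch $P$ is at least the value of $W$ at its returned point. By (2), it is at most $\min_PW+3\omega_j$. The score of $x_j$ lies in $[W(x_j),W(x_j)+2\omega_j]$. Whether or not the algorithm moves, it follows that
$$W(x_{j+1})\le\min_{S_j}W+7\omega_j.\tag{4}$$
If it moves, then $W(x_{j+1})\le W(x_j)-2\omega_j$, that is,
$$D_{b_j}(x_j,x_{j+1})\ge\lambda_j\|x_j-x_{j+1}\|+2\omega_j.\tag{5}$$
In particular, $f(x_{j+1})\le f(x_j)$.

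Now fix $b\le b_j$ and $y\in\partial B_{j+1}\subset S_j$.

*New faces.* If $y\notin\partial B_j$, then $\|y-x_{j+1}\|\ge h_j$. By (4) and the triangle inequality, $D_{b_j}(x_{j+1},y)\le\lambda_j\|y-x_{j+1}\|+7\omega_j$. Either $D_b(x_{j+1},y)\le0$ or (3) applies. In both cases,
$$D_b(x_{j+1},y)\le\lambda_j\|y-x_{j+1}\|+9\omega_j<\lambda_{j+1}\|y-x_{j+1}\|.$$

*Old faces.* Let $y\in\partial B_j$. If the algorithm does not move, the induction hypothesis suffices, because $b_j\le b_{j-1}$. If it moves, subtract (5) from the induction hypothesis at level $b_j$ to get
$$D_{b_j}(x_{j+1},y)<\lambda_j\|y-x_{j+1}\|-2\omega_j.$$
This forces $y\ne x_{j+1}$. The required strict inequality is then immediate if $f(x_{j+1})\le f(y)$, and follows from (3) otherwise. ∎

**Proposition 4.** *Let $c=\max(\Lambda\cap(-\infty,a])$. The output $x$ of a pass satisfies $f(x)\le f(x_0)$. Moreover, $f(x)<c-\eta$ or $f(x)\le f^*+\frac12$.*

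*Proof.* The number $c$ exists because $f^*\in\Lambda$. The first claim follows from $a-\eta\le f(x_0)$. If some returned value is below $c-\eta$, Step 4 gives the first alternative. Assume therefore that all returned values are at least $c-\eta$. Then $c\le b_{J-1}$.

We claim that $B_J$ contains a point $z\in\mathcal X$ with $f(z)\le c$. Let $z$ minimize $G_c(f(y))+\lambda_J\|y-x_J\|$ over $y\in B_J$. Proposition 3 with $b=c$ shows that $z$ is interior. Since $c\le a$, the function $G_c$ is strictly increasing. Hence $f(z)\le f(x_J)\le f(x_0)<a$, and $z\in\mathcal X$.

Suppose that $u=f(z)>c$. Then $\operatorname{dist}(u,\Lambda)\ge\min\{u-c,a-u\}$, so (1) gives
$$\|\nabla(G_c\circ f)(z)\|=\tfrac1p\big[(u-c)^{-\alpha}+(a-u)^{-\alpha}\big]\|\nabla f(z)\|\ge2>\lambda_J.$$
This contradicts minimality and proves the claim.

The point $z$ lies in $Q$ at distance at least $h_J$ from $\partial Q$. The face searches in Step 3 show that, on $\partial Q$,
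$$f\ge c-2\eta>f(z)-\Big(\frac{h_J}{2m}\Big)^p.$$
By Proposition 2, $Q$ contains a global minimizer. The last search thus returns a value at most $f^*+\frac14$. If Step 4 moves, we are done. Otherwise $f(x_0)<a<f^*+\frac14+\eta\le f^*+\frac12$. ∎

### 3.3 Proof of Theorem 1 and the Upper Bound in Theorem 3

A phase consists of $m$ consecutive passes. If a pass ends with $f(x)<c-\eta$, the next pass has $a<c$, and so has a strictly smaller value of $c$. This outcome is impossible when $c=f^*$. Hence one of the $m$ passes reaches error $\frac12$, and later passes do not increase the value.

For the cost, write $i=J-j$ and $\mu=E-d+1=(q-1)(d-1)+\nu p$. We have $\mu>0$ if $\nu=2$, and also if $\nu=0$ and $d\ge2$. Give each call in step $j$ failure probability $\delta_g/(Ci^{2d})$, and each remaining call failure probability $\delta_g/C$. For a large constant $C$, these sum to at most $\delta_g$ over the phase.

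By Proposition 1, a call in step $j$ costs $O(g^{-\nu}K_g^{d-1}\omega_j^{-\mu}\log\frac{i}{\delta_g})$. Since $\omega_j=h_J2^i/(40i^2)$, the factor $2^{-i\mu}$ makes the sum over all patches and steps converge. Including Steps 1 and 3, a phase costs
$$O\Big(g^{-\nu}\big[K_g^{d-1}h_J^{-\mu}+(K_gh_J)^d\big]\log\tfrac1{\delta_g}\Big)=O\Big(g^{-\nu}K_g^{\theta_\nu}\log\tfrac1{\delta_g}\Big),$$
by the choice $h_J\asymp K_g^{-1/(E+1)}$.

For $\nu=2$, the sum over phases is $O(\epsilon^{-2}K_\epsilon^{\theta_2}\log\frac1\delta)$, for every $\epsilon\le1$. For $\nu=0$ it is $O(K^{\theta_0}+\log\frac1\epsilon)$, which is $O(K^{\theta_0})$ for small $\epsilon$.

It remains to treat expected error. Start with the origin as incumbent. For $i=1,2,\dots$, run the algorithm afresh with accuracy $2^{-i}$ and failure probability $\frac14$. Sample its output and the incumbent $4^i$ times each, and keep the point with the smaller mean. The expected error $e_i$ of the incumbent satisfies $e_0\le1$ and $e_i\le e_{i-1}/4+O(2^{-i})$. Thus $e_i=O(2^{-i})$. Stopping when $2^{-i}$ is a small multiple of $\epsilon$ costs $O(\epsilon^{-2}K^{\theta_2})$ samples in total. ∎

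**Remark 3.1.** Without saddles, a face of size $h$ needs precision proportional to $h$. For $s=2$ and $d>5$, the largest faces are then the most expensive, which explains the dimension restriction in Yu et al. (2023). Near a saddle the required precision is $h^p$ with $p>s$, and the smallest faces dominate in every dimension.

## 4 Lower Bounds with a Single Saddle

We begin with a radial bowl and carve a cusp into it, starting at its center and ending in a deep well.

Fix a radial function $F$ equal to $\|x\|^p$ on the unit ball. Choose it to be smooth away from the origin, with positive radial derivative, and affine in $\|x\|$ for $\|x\|\ge2$. Let $\beta(v)=(1-v^2)_+^{s+1}$. Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,\frac14]$ and $\chi=0$ on $[\frac12,\infty)$.

Take $\rho,R>0$ with
$$\rho/R\le c_0,\qquad R^q/\rho\le c_0,\tag{6}$$
where $c_0>0$ is sufficiently small in terms of $d,s,\alpha$. For $z=\tau u$ with $\|u\|=1$ and $\tau\in[R,2R]$, use the coordinates
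$$t=\langle x,u\rangle,\qquad y=x-tu,\qquad v=(t-\tau)/\rho.$$
For $0<t<\tau+\rho$, define
$$w(t)=2t^q\chi(v)+\rho\beta(v),\qquad\psi_z(x)=\Big(w(t)-\frac{\|y\|^2}{w(t)}\Big)_+.$$
Set $\psi_z=0$ for all other $t$. The hard instances are
$$f_z=F-\psi_z^s.$$
The cusp and the well share the single width function $w$. This makes the cusp widen as it deepens, which keeps the gradient large where the two meet.

**Proposition 5.** *Under (6), there are constants $c_1,c_2>0$, depending only on $d,s,\alpha$, for which the following hold.*

1. *The function $f_z$ satisfies (B2) with constant $c_2$. Wherever $\psi_z=0$, the derivatives of $f_z$ and $F$ agree up to order $s-1$.*
2. *On the unit ball, $\|\nabla f_z\|\ge c_1\operatorname{dist}(f_z,\{0,f_z^*\})^\alpha$.*
3. *The only critical points of $f_z$ are a saddle at the origin and a nondegenerate global minimizer.*
4. *We have $f_z^*\ge-(2\rho)^s$, and $f_z(x)-f_z^*\ge\rho^s/4$ whenever $\|x-z\|\ge3\rho$.*

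The proof is in Appendix C.

**Scaling.** Since $p\ne s$, we can choose $A,B>0$ with $c_1A^{1/p}/B=C_1$ and $c_2A/B^s=C_2$. Fix $x^\circ$ with $\|x^\circ\|=\min\{1,(2A)^{-1/p}\}$, and give the algorithm the function $x\mapsto Af_z(x^\circ+x/B)$. Choose $\rho$ and $R$ by
$$A\rho^s=5\epsilon,\qquad R^{E+1}=\rho^{n+1}.$$
Here $n>0$ in both theorems, and
$$\rho/R=\rho^{n(q-1)/(E+1)},\qquad R^q/\rho=\rho^{(q-1)/(E+1)}.$$
So (6) holds for small $\epsilon$.

For small $\epsilon$, the initial gap is at most $\frac12+O(\epsilon)\le1$, and the initial sublevel set corresponds to the ball of radius $\|x^\circ\|$ about the saddle. By Proposition 5, the function belongs to $\mathcal F_2$. Moreover $K\asymp\rho^{1/q-1}$, so
$$N:=(R/\rho)^d\asymp K^{\theta_\nu}.$$
We describe queries in the coordinates of $f_z$. By part 4, error at most $\epsilon$ requires the event $\mathcal E_z=\{\|\hat x-z\|<3\rho\}$.

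**Information in one query.** Draw $z$ uniformly from the shell $R\le\|z\|\le2R$, and fix $x$. If $\psi_z(x)>0$, there are two cases.

- If $v\le-1$, then $x$ lies in the cusp. Here $\psi_z(x)^s=O(R^p)$, and the angle between $u$ and $x$ is $O(R^{q-1})$. This has probability $O(R^{(q-1)(d-1)})$.
- If $|v|<1$, then $x$ lies in the well. Here $w\le2\rho$, so $\psi_z(x)^s=O(\rho^s)$ and $\|x-z\|<3\rho$. The last event has probability $O(1/N)$.

Consequently, for every $x$,
$$\mathbb E_z\big[\psi_z(x)^{\nu s}\,\mathbf 1\{\psi_z(x)>0\}\big]=O\big(R^{E-d+1}+\rho^{n+1}R^{-d}\big)=O(\rho^{\nu s}/N).\tag{7}$$
Our choice of $R$ makes the two terms equal.

**Proof of Theorem 2.** Take $\nu=2$. Let $P_z$ be the law of the interaction under $f_z$, and let $P_0$ be its law when $f_z$ is replaced by $F$. The chain rule for relative entropy and (7) give
$$\mathbb E_zD_{\rm KL}(P_0\|P_z)=\frac{A^2}2\,\mathbb E_{P_0}\sum_{i=1}^T\mathbb E_z\psi_z(x_i)^{2s}=O(T\epsilon^2/N).$$
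Also $\mathbb E_zP_0(\mathcal E_z)=O(1/N)\le\frac18$. By Markov's inequality, some $z$ satisfies both $P_0(\mathcal E_z)\le\frac12$ and $D_{\rm KL}(P_0\|P_z)=O(T\epsilon^2/N)$.

A successful algorithm has $P_z(\mathcal E_z)\ge1-\delta$. Data processing then yields
$$D_{\rm KL}(P_0\|P_z)\ge\frac12\log\frac1{4\delta(1-\delta)}=\Omega\Big(\log\frac1\delta\Big).$$
Thus $T=\Omega(\epsilon^{-2}N\log\frac1\delta)$. Expected error $\epsilon$ implies error at most $3\epsilon$ with probability at least $\frac23$, which gives the second bound. ∎

**Proof of the lower bound in Theorem 3.** Take $\nu=0$. Fix the random seed and run the algorithm on $F$, which fixes its queries and output. By part 1 of Proposition 5, the run on $f_z$ is identical unless some query has $\psi_z>0$. By (7), this has probability $O(T/N)$ over $z$. The fixed output lies within $3\rho$ of $z$ with probability $O(1/N)$. Averaging over the seed, the success probability is $O((T+1)/N)$. Hence $T=\Omega(N)$. ∎

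## A Proof of Proposition 1

Divide $Q$ into $M=O((1+K_gL\eta^{-1/s})^k)$ boxes of diameter at most a small constant times $\eta^{1/s}/K_g$. On each box, interpolate $f$ on an equispaced tensor grid with $s$ nodes per axis. This operation reproduces polynomials of degree $s-1$, and its operator norm in the supremum norm depends only on $d,s$. By (B2), each interpolant is within $\eta/8$ of $f$ on its box.

Without noise, minimize the interpolants over all boxes. Return a minimizer together with the minimum plus $\eta/2$.

With noise, $O((g\xi)^{-2}\log\frac2\pi)$ samples estimate one interpolant uniformly within $\xi\le1$, with failure probability $\pi$. They therefore estimate its minimum within $\xi$. We apply the median elimination method of Even-Dar et al. (2006) to these minima.

In round $i=1,2,\dots$, estimate each surviving minimum with $\xi_i=\frac\eta{48}(\frac34)^i$ and $\pi_i=2^{-i}\delta'/6$. Keep the better half, rounded up, until one box remains. By Markov's inequality, with probability at least $1-3\pi_i$ the best survivor is estimated accurately and fewer than half of the estimates fail. On this event, the best surviving minimum increases by at most $2\xi_i$.

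The total increase is thus at most $\eta/8$, with probability at least $1-\delta'/2$. The cost is
$$O\Big(\sum_iM2^{-i}(g\xi_i)^{-2}\log\frac2{\pi_i}\Big)=O\Big(M(g\eta)^{-2}\log\frac2{\delta'}\Big).$$

Finally, estimate the remaining interpolant uniformly within $\eta/8$, with failure probability $\delta'/2$. Let $y$ minimize the estimate, and let $v$ be its minimum plus $\eta/2$. Then $f(y)\le v-\eta/4$ and $v\le\min_Qf+7\eta/8$. ∎

## B Proof of Proposition 2

We use a penalization argument in the style of Ekeland (1974). Let
$$\Phi(u)=\frac1p\int_{f^*}^u\operatorname{dist}(u',\Lambda)^{-\alpha}\,du',\qquad H=\Phi\circ f.$$
Bounding the integrand by $\sum_{c\in\Lambda}|u'-c|^{-\alpha}$ gives $|\Phi(u)-\Phi(u')|\le2m|u-u'|^{1/p}$. By (1), $\|\nabla H\|\ge2$ at every point of $\mathcal X$ whose value is not in $\Lambda$.

Let $y$ minimize $H(\cdot)+\|\cdot-x\|$ over $Q$. Then $H(x)-H(y)\ge\|x-y\|$, so
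$$f(y)\le f(x)-\Big(\frac{\|x-y\|}{2m}\Big)^p.$$
Hence $y\in\mathcal X$, and the hypothesis shows that $y$ is interior to $Q$. Minimality also gives
$$H(y')\ge H(y)-\|y'-y\|\qquad\text{for all }y'\in Q.\tag{8}$$
This is incompatible with $\|\nabla H(y)\|\ge2$, so $c=f(y)$ belongs to $\Lambda$.

Suppose $y$ is not a global minimizer. Choose $r'>0$ so that the ball of radius $2r'$ about $y$ lies in $Q$ and $f$ avoids $\Lambda\setminus\{c\}$ on it. By (B3), there is $y_1$ with $\|y_1-y\|<r'/4$ and $f(y_1)<c$.

Let $y_2$ minimize $H(\cdot)+\frac32\|\cdot-y_1\|$ over the closed ball of radius $r'$ about $y_1$. Then $f(y_2)\le f(y_1)<c$, so $\|\nabla H(y_2)\|\ge2$. Therefore $y_2$ lies on the boundary of this ball, and
$$H(y_2)<H(y)-\tfrac32r'<H(y)-\|y_2-y\|.$$
This contradicts (8). ∎

## C Proof of Proposition 5

Write $f=f_z$ and $\psi=\psi_z$. Condition (6) gives $R^{q-1}\le c_0^2$. For small $c_0$, we therefore have $w\le2\rho$, the ratio $w/t$ is uniformly small, and the support of $\psi$ lies in the unit ball. On this support, $t\le\|x\|\le2t$ and $\|x\|^{p-2}\le2t^{p-2}$.

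**Smoothness.** We first check that
$$|w^{(i)}|=O(w^{1-i}),\qquad1\le i\le s.\tag{9}$$
For $v\le-1$ we have $w=2t^q$, and (9) follows from $t^{q-i}\le t^{q(1-i)}$. For $|v|<1$ we have $|w^{(i)}|=O(R^q\rho^{-i}+\rho^{1-i})=O(\rho^{1-i})$, and (9) follows from $w\le2\rho$.

Where $\|y\|\le w$, (9) and the product rule bound the derivatives of order $i\le s$ of $w-\|y\|^2/w$ by $O(w^{1-i})$. Thus, on $\{\psi>0\}$, the derivatives of order $i$ of $\psi^s$ are $O(w^{s-i})$.

For $i<s$, every term in these derivatives contains a factor $\psi$, so they vanish on $\|y\|=w$. They also tend to zero at both ends of the support, where $w\to0$. Hence $\psi^s$ is $C^{s-1}$ on $\mathbb R^d$, and its derivatives of order $s-1$ are $O(1)$-Lipschitz. Since $p>s$, the function $F$ has bounded derivatives of order $s$. This proves part 1.

**The KL inequality.** Where $\psi=0$ in the unit ball, $\|\nabla f\|=pf^\alpha$. Where $\psi>0$, put $r=\|y\|/w$, so that $\psi=w(1-r^2)$. Then
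$$\partial_tf=p\|x\|^{p-2}t-s\psi^{s-1}w'(1+r^2),\qquad\|\nabla_yf\|=p\|x\|^{p-2}\|y\|+2sr\psi^{s-1}.\tag{10}$$
Fix $r_0\in(0,\frac12)$ with $(1-r_0^2)^{s-1}\ge\frac34$. We consider four regions.

*(a) $r\ge r_0$.* The second identity in (10) gives $\psi^{s-1}=O(\|\nabla f\|)$. Since $w'=O(1)$, the first then gives $t^{p-1}=O(\|\nabla f\|)$. Using $p-1=p\alpha$, $s-1<s\alpha$ and $\psi\le1$, we obtain
$$\|\nabla f\|=\Omega\big((t^p+\psi^s)^\alpha\big)=\Omega(|f|^\alpha).$$

*(b) $r<r_0$ and $v\le-\frac14$.* Here $\chi=1$ and $\beta'\ge\beta$. Also $t\ge q\rho$ whenever $\beta>0$. It follows that $w'\ge qw/t$. Since $w^s\ge4t^p$, (10) gives
$$\partial_tf\le2pt^{p-1}-\frac{3p\,w^s}{4t}\le-\frac{p\,w^s}{4t}.$$

*(c) $r<r_0$ and $v\ge\frac14$.* Here $\beta'\le-\beta$ and $\chi'\le0$. Wherever $\chi\ne0$, we have $\beta\ge(\frac34)^{s+1}$. For small $c_0$, it follows that $w'\le-\beta/2$ and $w\le2\rho\beta$. Thus $w'\le-w/(4\rho)\le-w/t$, and (10) gives
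$$\partial_tf\ge t^{p-1}+w^s/t.$$

In both (b) and (c), the inequality $t\le(t^p+w^s)^{1/p}$ yields
$$\|\nabla f\|=\Omega\big((t^p+w^s)/t\big)=\Omega\big((t^p+w^s)^\alpha\big)=\Omega(|f|^\alpha).$$
The gradient is nonzero throughout regions (a)–(c).

*(d) $r<r_0$ and $|v|\le\frac14$.* Use the coordinates $\xi=(x-z)/\rho=(v,\zeta)$. For small $c_0$, this region lies in the fixed compact set
$$Z=\{|v|\le\tfrac14,\ \|\zeta\|\le\tfrac34\beta(v)\}.$$
The function $\rho^{-s}f(z+\rho\xi)$ differs by $O(R^q/\rho)$ in $C^2(Z)$ from
$$U(v,\zeta)=-\big(\beta(v)-\|\zeta\|^2/\beta(v)\big)^s.$$
The only critical point of $U$ in $Z$ is the origin, where $U=-1+s(s+1)v^2+s\|\zeta\|^2+O(\|\xi\|^4)$. So $U$ is strongly convex on a small ball about the origin, and its gradient is bounded away from zero on the rest of $Z$.

These properties persist under small $C^2$ perturbations. Hence $f$ has exactly one critical point $x^*=z+\rho\xi^*$ with $\xi^*\in Z$. It is a nondegenerate local minimum, and on $Z$,
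$$\|\nabla f\|=\Omega(\rho^{s-1}\|\xi-\xi^*\|),\qquad|f-f(x^*)|=O(\rho^s\|\xi-\xi^*\|^2).$$
Since $2\alpha>1$ and $s\alpha>s-1$, these give $\|\nabla f\|=\Omega(|f-f(x^*)|^\alpha)$.

**Critical points and the gap.** Outside the unit ball, $\nabla f=\nabla F\ne0$. The only critical points are therefore $0$ and $x^*$. For small $t>0$, we have $f(tu)=(1-2^s)t^p<0<f(-tu)$, so the origin is a saddle. As $f$ is coercive, $x^*$ is its global minimizer. This proves parts 2 and 3.

Finally, $-(2\rho)^s\le f^*\le f(z)\le(2R)^p-\rho^s\le-\rho^s/2$. Every point with $\psi>0$ and $|v|<1$ is within $3\rho$ of $z$. At all other points, $f\ge-2^s(2R)^p\ge-\rho^s/4$ by (6). This proves part 4. ∎
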